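\documentclass{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\h}{\mathrm H}
\newcommand{\td}{\,\mathrm d}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\srank}{srank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
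\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Optimal reduction of passive linear time-varying systems\\
is convex up to constant factors in error and order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best approximation of a dynamical system by one with $r$ states, in the induced $L^2$ norm, is a nonconvex problem whose value is not determined by the Hankel singular values.
We study it for finite-dimensional linear time-varying (LTV) systems with finite gain, assuming only local integrability conditions on the coefficients. This class contains the scattering form of every passive LTV system.
We exhibit a convex problem whose value is a lower bound for the error of every model with $r$ states, and is attained up to an absolute constant by a model with $2r$ states.
More generally, $(1+\varepsilon)r$ states cost a factor $O(1/\varepsilon)$, and passivity can be preserved.
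In discrete time on a finite horizon, the convex problem is a semidefinite program.
The main tool is a rounding theorem that converts nuclear norms of Hankel operators into ranks, simultaneously at all times, with no dependence on the horizon or the dimensions.
The constants are explicit but large, and the reduced models are in general time-varying even for time-invariant data.
\end{abstract}

\section{Introduction}

Storage functions describe how a passive system keeps the energy that it receives \cite{Wil72}.
Morandin and Hinsen \cite{MorH24} proved that every passive linear time-varying (LTV) system has a quadratic storage function, under minimal regularity assumptions; see also \cite{CheGHMM24}.
Their null space decomposition separates the states that store energy from those that do not, and the latter are invisible in the output.
This leads to a quantitative question: how many states are needed to reproduce a given system to a given accuracy, and how can such a model be found?

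Let $e_r(G)$ be the distance, in the induced $L^2$ norm, from an input-output operator $G$ to the systems with $r$ states.
For time-invariant systems, it lies between the Hankel singular value $\sigma_{r+1}$ and $2\sum_{i>r}\sigma_i$ \cite{Enn84,Glo84}.
Balanced truncation extends to LTV systems \cite{ShoSV83}, with error bounds that require monotonicity of the singular values in time or depend on their variation \cite{LalB03,SanR04}.
Approximation in the weaker Hankel norm is well understood \cite{DewV98}.
None of these estimates determines $e_r(G)$ for an individual system, and Example~\ref{ex:sharp} shows that no function of the Hankel singular values can.
Among convex methods, nuclear norm minimization is a common heuristic \cite{FazHB01}, and Megretski's relaxation for scalar time-invariant systems is optimal up to a factor proportional to $r$ \cite{Meg06}.
For the related hierarchical matrix formats, near-optimal approximations are known in the Frobenius norm, with factors depending on the size \cite{AmsCKHMMP25}.

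In this paper we define a number $c_r(G)$ by an explicit convex problem and prove, for every LTV system with finite gain, that
\begin{equation}\label{eq:introMain}
c_r(G)\le e_r(G),\qquad e_{r+d}(G)\le\Big(1+\frac{2Kr}{d+1}\Big)c_r(G)\qquad\text{for all }r\ge1,\ d\ge0,
\end{equation}
where $K=4000$.
Taking $d=r$ gives a model with $2r$ states whose error is within an absolute constant of the best error possible with $r$ states. The guarantee holds for each individual system.
For passive systems, with the error measured between scattering operators, the model can be made passive at the cost of any factor larger than two.

The substance of \eqref{eq:introMain} is a rounding theorem. Let $T$ be a strictly triangular matrix with off-diagonal corners $H_k$, and let $\gamma>0$. We construct a strictly triangular matrix within distance $O(\gamma)$ of $T$ whose $k$-th corner has rank at most
$\sum_i\min\{1,\sigma_i(H_k)/\gamma\}$, for all $k$ at once.
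In terms of the Hankel operators $H_t(G)$, it yields the a priori bound
\begin{equation}\label{eq:introApriori}
e_r(G)\le K\,\sup_{t}\ \min_{0\le l\le r}\ \frac1{r+1-l}\sum_{i>l}\sigma_i\big(H_t(G)\big).
\end{equation}
The choice $l=r$ is a tail bound of the classical type. The denominator, which such bounds lack, is what makes the factor in \eqref{eq:introMain} independent of $r$ when $d=r$.
For scalar time-invariant systems, the case $l=0$ follows from Pekarskii's theorem on uniform rational approximation \cite{Pek87} and Peller's description of nuclear Hankel operators \cite{Pel03}. Those proofs use function theory that is not available for LTV systems.
The case $r=0$ is related to Hardy inequalities with matrix weights \cite{Har26}.

Section~\ref{sec:prelim} collects preliminary facts.
In Section~\ref{sec:nested} we decompose triangular matrices into nested blocks, and in Section~\ref{sec:rounding} we prove the rounding theorem, using a storage function that evolves from coarse to fine blocks.
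Section~\ref{sec:convex} contains the convex problem, the proof of \eqref{eq:introMain}, and examples on its sharpness.
Passive models are treated in Section~\ref{sec:passive}.

\subsection{Notation}

We write $M^\h$ for the conjugate transpose, $M[x]=x^\h Mx$, and $\abs M=(M^\h M)^{1/2}$. Hermitian matrices are compared in the Loewner order.
The singular values of an operator $H$ of finite rank are $\sigma_1(H)\ge\sigma_2(H)\ge\dots$, continued by zeros.
The operator, nuclear and Frobenius norms are $\norm H$, $\norm H_1$ and $\norm H_F$.
For $\gamma>0$, the \emph{soft rank} of $H$ is
\[
\srank_\gamma H=\sum_{i}\min\{1,\sigma_i(H)/\gamma\}.
\]
We use two standard facts. First, $\sum_{i>r}\sigma_i(H)\le\norm{H-H'}_1$ whenever $\rank H'\le r$. Second, the nuclear norms of submatrices of $H$ with pairwise disjoint rows and pairwise disjoint columns add up to at most $\norm H_1$.

\subsection{Setting}

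As in \cite{MorH24}, we consider systems
\begin{equation}\label{eq:sys}
\dot x=A(t)x+B(t)u,\qquad y=C(t)x+D(t)u
\end{equation}
on an open, possibly unbounded interval $\T\subseteq\R$, with $x(t)\in\C^n$, $u(t),y(t)\in\C^m$, $A\in L^1_{\rm loc}$, $B,C\in L^2_{\rm loc}$ and $D\in L^\infty_{\rm loc}$.
The system is \emph{passive} if it has a \emph{storage function}, that is, a function $V\ge0$ with $V(t,0)=0$ and
\[
V(t_1,x(t_1))-V(t_0,x(t_0))\le\int_{t_0}^{t_1}\re(y^\h u)\td t
\]
along all solutions, for all $t_0\le t_1$. A storage function is \emph{quadratic} if $V(t,x)=\frac12Q(t)[x]$.

The \emph{input-output operator} $G$ maps a compactly supported input to the output obtained when the state vanishes before the support. The system has \emph{finite gain} if $G$ extends to a bounded operator on $L^2(\T,\C^m)$.
Let $\cG_n$ be the set of these bounded operators for systems with $n\ge0$ states. The sets $\cG_n$ increase with $n$, and their union $\cG$ is a vector space. We put
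\[
e_r(G)=\inf\{\norm{G-\wh G}:\wh G\in\cG_r\}.
\]
The \emph{Hankel operator} $H_t(G)$ is the block of $G$ that maps inputs before $t$ to outputs after $t$. It factors through $x(t)$, so its rank is at most $n$ for $G\in\cG_n$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Realizations and the scattering operator}

\begin{lemma}\label{lem:normal}
Let $G\in\cG_n$. Then $\norm{D(t)}\le\norm G$ a.e. Moreover, $G$ has a realization with $n$ states, $A=0$ and the same $D$, such that
\[
p(t)=\int_{s<t}\norm{B(s)}_F^2\td s\qquad\text{and}\qquad q(t)=\int_{s>t}\norm{C(s)}_F^2\td s
\]
are finite for all $t\in\T$.
\end{lemma}

\begin{proof}
A change of variables by the fundamental solution matrix gives $A=0$. Then $G-D$ has the kernel $C(t)B(s)$, $s<t$, so it is compact on every compact subinterval. If $u$ is supported in such an interval, then $e^{\mathrm i\omega t}u$ tends weakly to zero as $\omega\to\infty$. Testing with these inputs gives $\norm{Du}\le\norm G\norm u$, which is the first claim.

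Let $\Pi$ be the orthogonal projection onto the space of vectors $x$ for which $Cx$ is square integrable near the right end of $\T$. After the support of $u$, the output is $C\int Bu$. Hence $\int Bu$ lies in the range of $\Pi$ for every compactly supported $u$, that is, $\Pi B=B$ a.e. Replacing $C$ with $C\Pi$ preserves $G$ and makes $q$ finite. The same argument for the adjoint of $G$ changes only $B$ and makes $p$ finite.
\end{proof}

The \emph{scattering variables} are $u_s=(u+y)/\sqrt2$ and $y_s=(u-y)/\sqrt2$. They satisfy $\norm{u_s}^2-\norm{y_s}^2=2\re(y^\h u)$. The input-output operator from $u_s$ to $y_s$ is the \emph{scattering operator}.

\begin{lemma}\label{lem:scattering}
A passive system with $n$ states has a scattering operator $S\in\cG_n$ with $\norm S\le1$. Conversely, every $S\in\cG_n$ with $\norm S<1$ is the scattering operator of a passive system with $n$ states.
\end{lemma}

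\begin{proof}
For a passive system, the supplied energy from the zero state is nonnegative. Testing with $e^{\mathrm i\omega t}u$ as above gives $D+D^\h\ge0$, so $\norm{(I+D)^{-1}}\le1$ a.e. Substituting $u=(I+D)^{-1}(\sqrt2u_s-Cx)$ and $y_s=\sqrt2u-u_s$ gives a system of the class \eqref{eq:sys}. Its gain is at most one by the dissipation inequality.

Conversely, realize $S$ as in Lemma~\ref{lem:normal} and let $\alpha=\norm S<1$. Its feedthrough has norm at most $\alpha$, so the same substitution gives a system of the class \eqref{eq:sys} from $u$ to $y$. The free response of the realization of $S$ from $(t_0,x_0)$ has a finite norm $\beta$. With norms taken over $[t_0,t_1]$,
\[
2\int_{t_0}^{t_1}\re(y^\h u)\td t\ge\norm{u_s}^2-(\alpha\norm{u_s}+\beta)^2\ge-\frac{\beta^2}{1-\alpha^2}.
\]
By \cite[Theorem 4.2]{MorH24}, a system is passive if the supplied energy has a lower bound depending only on $(t_0,x_0)$.
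\end{proof}

\subsection{Causal matrices}

Most of the work takes place in finite dimensions. We split $\{1,\dots,N\}$ into a set $\cU$ of input times and a disjoint set $\cY$ of output times, and consider matrices $M=(M_{ij})_{i\in\cY,j\in\cU}$.
We call $M$ \emph{causal} if $M_{ij}=0$ for $j>i$, and \emph{anticausal} if $M_{ij}=0$ for $j<i$. Every $M$ is uniquely the sum of a causal and an anticausal matrix.
A \emph{cut} is an integer $k\in\{0,\dots,N\}$, and the corresponding corners are
\[
H_k(M)=(M_{ij})_{i>k,\,j\le k},\qquad H^k(M)=(M_{ij})_{i\le k,\,j>k}.
\]
Conjugate transposition exchanges $\cU$ with $\cY$, causal with anticausal, and $H_k$ with $H^k$.

The next lemma is a time-varying form of Glover's construction \cite{Glo84}. The existence of $T_+$ is the Hankel-norm approximation theorem of Dewilde and van der Veen \cite{DewV98}. Since we also need the estimate for $F$, we give a proof in Appendix~\ref{sec:appendix}.

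\begin{lemma}\label{lem:split}
Let $T$ be causal, let $\gamma>0$, and let $r_k$ be the number of singular values of $H_k(T)$ larger than $\gamma$. Then there are a causal $T_+$ and an anticausal $F$ such that, for all $k$ and $i$,
\[
\norm{T-T_+-F}\le\gamma,\qquad\rank H_k(T_+)\le r_k,\qquad\sigma_i(H^k(F))\le\sigma_{r_k+i}(H_k(T)).
\]
In particular, if $\max_k\norm{H_k(T)}\le\gamma$, then $T_+=0$ and $\rank H^k(F)\le\rank H_k(T)$.
\end{lemma}

\section{Decomposition into nested blocks}\label{sec:nested}

An integer interval $J=(a,b]\subseteq\{1,\dots,N\}$ \emph{covers} the cut $k$ if $a<k<b$. A matrix is \emph{supported on} $J$ if its entries vanish unless $i,j\in J$. We write $M|_J$ for the submatrix with $i,j\in J$.

We first show that the nuclear norms of the corners control a decomposition into pieces supported on intervals. The averaging in the proof is modeled on the fact that nuclear Hankel operators have symbols in the Besov class $B^1_1$ \cite{Pel03}. A separation argument supplies the time scale.

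\begin{lemma}\label{lem:atoms}
Every causal $T$ can be written as $T=\sum_JT_J$, where $J$ runs over the intervals with at least two elements, $T_J$ is supported on $J$, and
\[
\sum_{J\text{ covers }k}\norm{T_J}_1\le6\norm{H_k(T)}_1\qquad\text{for all }k.
\]
\end{lemma}

\begin{proof}
Let $\nu_k=\norm{H_k(T)}_1$. Let $\mathcal W$ be the set of $w\in\R^{N-1}$ for which some decomposition satisfies $\sum_{J\text{ covers }k}\norm{T_J}_1\le w_k$ for $0<k<N$. This set is convex, consists of nonnegative vectors, and is stable under increasing coordinates. It is closed, because every $J$ covers a cut and so $w$ bounds all the $T_J$.

If $6\nu\notin\mathcal W$, there is $\omega\ge0$ with $6\,\omega\cdot\nu<\inf_{w\in\mathcal W}\omega\cdot w$. After a small increase of $\omega$, we may assume that all $\omega_k$ are positive. It therefore suffices to find, for each such $\omega$, a vector $w\in\mathcal W$ with $\omega\cdot w\le6\,\omega\cdot\nu$.

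Choose real numbers $\xi_1<\dots<\xi_N$ with $\xi_{k+1}-\xi_k=\omega_k$. For $t\in\R$ and $\rho>0$, let $T_{t,\rho}$ keep the entries of $T$ with
\[
\xi_i-t\in(\rho,4\rho],\qquad t-\xi_j\in(\rho,4\rho],
\]
and set the others to zero. It vanishes for $t\notin(\xi_1,\xi_N)$. For $t\in(\xi_k,\xi_{k+1})$, the matrices $T_{t,4^l\rho}$, $l\in\Z$, occupy disjoint rows and disjoint columns of $H_k(T)$. Hence
\begin{equation}\label{eq:pinch}
\int_\R\int_0^\infty\norm{T_{t,\rho}}_1\frac{\mathrm d\rho}\rho\td t\le(\log4)\,\omega\cdot\nu.
\end{equation}
For each pair $i>j$, the measure $\rho^{-2}\td\rho\td t$ of the set where that entry is kept is invariant under translations and dilations. Taking $\xi_i-\xi_j=1$, we find that it equals
\[
\kappa=2\int_{1/5}^{1/2}\Big(\frac4{1-s}-\frac1s\Big)\td s=8\log\tfrac85-2\log\tfrac52>1.92.
\]
Thus $T=\kappa^{-1}\iint T_{t,\rho}\,\rho^{-2}\td\rho\td t$.

The matrix $T_{t,\rho}$ is supported on $J(t,\rho)=\{i:\abs{\xi_i-t}\le4\rho\}$, and the cuts covered by this interval have total $\omega$-weight at most $8\rho$. Let $T_J$ be the part of the integral where $J(t,\rho)=J$. By \eqref{eq:pinch},
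\[
\sum_k\omega_k\sum_{J\text{ covers }k}\norm{T_J}_1\le\frac{8\log4}\kappa\,\omega\cdot\nu\le6\,\omega\cdot\nu.\qedhere
\]
\end{proof}

The intervals in Lemma~\ref{lem:atoms} may cross. We now enlarge them so that they form two nested families.

\begin{definition}
A \emph{nested sum} is an expression $M=M_1+\dots+M_p$, where $M_j$ is block diagonal with respect to a partition $\cP_j$ of $\{1,\dots,N\}$ into intervals, and $\cP_{j+1}$ refines $\cP_j$. Its \emph{load} at the cut $k$ is the sum of $\norm{M_j|_J}_1$ over all $j$ and all $J\in\cP_j$ that cover $k$.
\end{definition}

\begin{lemma}\label{lem:nested}
Every causal $T$ is the sum of two nested sums, each with load at most $18\norm{H_k(T)}_1$ at every cut $k$.
\end{lemma}

\begin{proof}
Take the decomposition of Lemma~\ref{lem:atoms} and give $J$ the initial weight $\norm{T_J}_1$. We reduce the weights in rounds. An interval is \emph{active} while its weight is positive, and a cut is \emph{active} while an active interval covers it.

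We maintain a nondecreasing sequence of cuts $d_0,d_1,\dots$, initially $0,0,N,N$, with the property
\begin{equation}\label{eq:sparse}
\text{no active interval covers two consecutive terms $d_i,d_{i+1}$.}
\end{equation}
Terms are only inserted in adjacent pairs, so the old terms keep the parity of their index. The nonempty intervals $(d_{i-1},d_{i+1}]$ form one partition for $i$ even and another for $i$ odd. Insertions refine both partitions. A round has three steps.

\emph{Insertion.} Insert $k,k$ for every inactive cut $k$ that does not yet occur twice. This preserves \eqref{eq:sparse}. Then, as long as it is possible without violating \eqref{eq:sparse}, insert two distinct cuts strictly between two consecutive terms.

\emph{Selection.} For an active cut $k$, let $J(k)$ be an active interval covering $k$ with the largest right endpoint, and call this endpoint $f(k)$. For any other integer let $f(k)=k+1$.
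If $d_i<d_{i+1}$, then $f^3(d_i)>d_{i+1}$, since otherwise $f(d_i)$ and $f^2(d_i)$ could still be inserted.
For each such $i$, select $J(k)$ for those $k\in\{d_i,f(d_i),f^2(d_i)\}$ that are active and smaller than $d_{i+1}$. These intervals cover all active cuts in $[d_i,d_{i+1})$.

Only the last of them can cover $d_{i+1}$, and $J(f^2(d_i))$ does so if it is selected. Hence at most one covers $d_{i+1}$, and at most two do not. By \eqref{eq:sparse}, the former is contained in $(d_i,d_{i+2}]$ and the latter in $(d_{i-1},d_{i+1}]$. Assign them to these blocks, keeping only one assignment for an interval selected more than once. Every block receives at most three intervals.

\emph{Transfer.} Let $\eta$ be the smallest weight of a selected interval. For each selected $J$, reduce its weight by $\eta$ and put the matrix $\eta T_J/\norm{T_J}_1$ into its block. This defines the next term of each of the two nested sums.

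Every round exhausts an interval, so the process ends, and the two sums add up to $T$. In a round, each block has nuclear norm at most $3\eta$, and the total weight covering each active cut drops by at least $\eta$. An inactive cut occurs with both parities, so no block covers it. Each load at $k$ is therefore at most three times the initial weight covering $k$.
\end{proof}

\section{From nuclear norms to ranks}\label{sec:rounding}

The following lemma is the central step. Its proof constructs a quadratic storage function in which the index of the partition plays the role of time. The stopping rule is related to Cuculescu's construction for martingales \cite{Cuc71}, and the potential to the barrier functions of \cite{BatSS12}.

\begin{lemma}\label{lem:storage}
Let $\cP_1,\dots,\cP_p$ be partitions of a finite set, each refining the previous one, and let $W_j\ge0$ be block diagonal for $\cP_j$. Then there are matrices $\Theta_j$, block diagonal for $\cP_j$, such that the products $Z_j=\Theta_j\cdots\Theta_1$ satisfy
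\begin{equation}\label{eq:energy}
\sum_{j=1}^pZ_j^\h W_jZ_j\le I,
\end{equation}
and such that, for every chain $J_1\supseteq\dots\supseteq J_l$ with $J_j\in\cP_j$,
\begin{equation}\label{eq:count}
\sum_{j=1}^l\rank(I-\Theta_j)|_{J_j}\le4\sum_{j=1}^l\tr W_j|_{J_j}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\cP_{p+1}=\cP_p$. We construct matrices $0\le U_j<I$, block diagonal for $\cP_j$, starting from $U_1=0$. Given $U_j$, use the spectral decomposition to write
\[
U_j+W_j=V^-+V^+,
\]
where $V^-$ carries the eigenvalues that are at most $1/2$ and $V^+$ the others. Let $\Theta_j$ be the projection onto $\ker V^+$ that is orthogonal for the inner product defined by $I-U_j$. It is block diagonal, and $\rank(I-\Theta_j)|_J=\rank V^+|_J$ for $J\in\cP_j$.

Let $\Gamma=V^-(I-V^-)^{-1}$. We claim that there is $\Gamma'\ge\Gamma$, block diagonal for $\cP_{j+1}$, with
\begin{equation}\label{eq:transport}
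\tr\Gamma'|_{J'}\le\tr\Gamma|_J\qquad\text{whenever }J'\in\cP_{j+1},\ J\in\cP_j,\ J'\subseteq J.
\end{equation}
Indeed, write $\Gamma|_J$ as a sum of terms $gg^\h$. If $g_{J'}$ are the nonzero restrictions of $g$ to the blocks of $\cP_{j+1}$, extended by zero, then the Cauchy--Schwarz inequality gives
\[
gg^\h\le\sum_{J'}\frac{\norm g^2}{\norm{g_{J'}}^2}\,g_{J'}g_{J'}^\h.
\]
Each term on the right has trace $\norm g^2$. Summing over $g$ and $J$ proves the claim. We set
\[
U_{j+1}=I-(I+\Gamma')^{-1}\ge I-(I+\Gamma)^{-1}=V^-.
\]

It follows that $W_j+I-U_{j+1}\le I-U_j+V^+$. By the choice of $\Theta_j$, we obtain the dissipation inequality
\[
\Theta_j^\h(W_j+I-U_{j+1})\Theta_j\le\Theta_j^\h(I-U_j)\Theta_j\le I-U_j.
\]
Taking the congruence with $Z_{j-1}$, where $Z_0=I$, and summing over $j$ gives \eqref{eq:energy}.

For \eqref{eq:count}, let $\Psi_j=\tr\big(U_j(I-U_j)^{-1}\big)|_{J_j}$, extending the chain by any $J_{l+1}\subseteq J_l$. Define $\psi(x)=x/(1-x)$ for $0\le x\le1/2$ and $\psi(x)=1$ for $x>1/2$. This function has Lipschitz constant $4$. Adding $W_j|_{J_j}$ to $U_j|_{J_j}$ does not decrease any ordered eigenvalue, and increases their sum by $\tr W_j|_{J_j}$. Together with \eqref{eq:transport}, this gives
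\begin{align*}
\Psi_{j+1}+\rank V^+|_{J_j}&\le\tr\Gamma|_{J_j}+\rank V^+|_{J_j}=\tr\psi\big((U_j+W_j)|_{J_j}\big)\\
&\le\tr\psi(U_j|_{J_j})+4\tr W_j|_{J_j}\le\Psi_j+4\tr W_j|_{J_j}.
\end{align*}
We sum over $j\le l$ and use $\Psi_1=0\le\Psi_{l+1}$.
\end{proof}

Applying this to inputs and outputs separately, we can round a nested sum.

\begin{lemma}\label{lem:roundNested}
Let $M$ be a nested sum with loads $w_k$, and let $\delta>0$. Then there is a matrix $R$ with $\norm{M-R}\le\delta$ such that $H_k(R)$ and $H^k(R)$ have rank at most $8w_k/\delta$ for every $k$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:storage} on $\cU$ to the matrices $\abs{M_j}/\delta$, obtaining $\Theta_j,Z_j$, and on $\cY$ to $\abs{M_j^\h}/\delta$, obtaining $\Theta_j',Z_j'$. Define
\[
E_{p+1}=0,\qquad E_j=(\Theta_j')^\h(M_j+E_{j+1})\Theta_j.
\]
Then $E_1=\sum_j(Z_j')^\h M_jZ_j$. The polar decomposition gives $\abs{y^\h M_ju}^2\le\abs{M_j^\h}[y]\cdot\abs{M_j}[u]$. Hence $\norm{E_1}\le\delta$, by the Cauchy--Schwarz inequality and \eqref{eq:energy}.

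We have $R\coloneqq M-E_1=\sum_jR_j$, where
\[
R_j=M_j+E_{j+1}-E_j=(M_j+E_{j+1})(I-\Theta_j)+(I-\Theta_j')^\h(M_j+E_{j+1})\Theta_j.
\]
The matrix $R_j$ is block diagonal for $\cP_j$, and its rank on a block $J$ is at most $\rank(I-\Theta_j)|_J+\rank(I-\Theta_j')|_J$. Only blocks covering $k$ contribute to $H_k(R)$ or $H^k(R)$. These blocks form a chain $J_1\supseteq\dots\supseteq J_l$, so the claim follows from \eqref{eq:count}.
\end{proof}

We can now prove the rounding theorem.

\begin{theorem}\label{thm:matrix}
Let $K_0=2306$. For every causal matrix $T$ and every $\gamma>0$ there is a causal matrix $\wh T$ such that
\[
\norm{T-\wh T}\le K_0\gamma\qquad\text{and}\qquad\rank H_k(\wh T)\le\srank_\gamma H_k(T)\quad\text{for all }k.
\]
\end{theorem}

\begin{proof}
Take $T_+$, $F$ and $r_k$ from Lemma~\ref{lem:split}, and let $\theta_k=\sum_{i>r_k}\sigma_i(H_k(T))$. Then
\[
\srank_\gamma H_k(T)=r_k+\theta_k/\gamma,\qquad\norm{H^k(F)}\le\gamma,\qquad\norm{H^k(F)}_1\le\theta_k.
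\]
By Lemma~\ref{lem:nested} applied to $F^\h$, the matrix $F$ is the sum of two nested sums with loads at most $18\theta_k$. Apply Lemma~\ref{lem:roundNested} to each with $\delta=576\gamma$, and add the results. This gives $R$ with $\norm{F-R}\le1152\gamma$ whose two corners at $k$ have rank at most $\theta_k/(2\gamma)$.

Split $R=R_c+R_a$ into its causal and anticausal parts. Then $\norm{H^k(R_a)}\le1153\gamma$. The last statement of Lemma~\ref{lem:split}, applied to $R_a^\h$, gives a causal $R'$ with $\norm{R_a-R'}\le1153\gamma$ and $\rank H_k(R')\le\theta_k/(2\gamma)$.
The matrix $\wh T=T_++R_c+R'$ has the required ranks, and $\norm{T-\wh T}\le(1+1152+1153)\gamma$.
\end{proof}

Since $K_0$ does not depend on the size, the result passes to continuous time.

\begin{theorem}\label{thm:continuous}
Let $K=4000$, $G\in\cG$, $\gamma>0$ and $r\in\N_0$. If $\sup_{t\in\T}\srank_\gamma H_t(G)<r+1$, then there is $\wh G\in\cG_r$, with the same feedthrough as $G$, such that $\norm{G-\wh G}\le K\gamma$.
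\end{theorem}

\begin{proof}
Take a realization with $n$ states as in Lemma~\ref{lem:normal} and fix a small $\varepsilon>0$. Let $L(C,B)$ be the operator with kernel $C(t)B(s)$, $s<t$.

\emph{Step 1: discretization.} The Hilbert--Schmidt estimate gives
\[
\norm{L(C,B)}^2\le\iint_{s<t}\norm{C(t)}_F^2\norm{B(s)}_F^2\td s\td t.
\]
Since $p$ is locally bounded, there is a step function $C'$, with locally finitely many jumps, such that $\int\norm{C-C'}_F^2(1+p)\le\varepsilon^2$. The corresponding function $q'$ is finite, so there is a step function $B'$ with $\int\norm{B-B'}_F^2(1+q')\le\varepsilon^2$. Then $p'$ is finite as well, and $\norm{L(C,B)-L(C',B')}\le2\varepsilon$.

Divide $\T$ into cells $(t_{k-1},t_k]$, $k\in\Z$, of lengths $h_k$, on which $B'$ and $C'$ have constant values $B_k$ and $C_k$. We take the cells so short that $h_k\norm{C_k}_F^2\,p'(t_k)\le\varepsilon^2$. Let $T$ be the block lower triangular matrix with $T_{ij}=\sqrt{h_ih_j}\,C_iB_j$ for $j\le i$, and let $T^{[k]}=(T_{ij})_{i\ge k,\,j\le k}$.

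The corner $T^{[k]}$ has rank at most $n$. Its first block row has norm at most $\varepsilon$, and the remaining part has the singular values of $H_{t_k}(L(C',B'))$. For small $\varepsilon$ we therefore have
\[
\srank_\gamma T^{[k]}\le\srank_\gamma H_{t_k}(G)+3n\varepsilon/\gamma<r+1\qquad\text{for all }k.
\]

\emph{Step 2: rounding.} A finite section of $T$ is a causal matrix if, within each cell, we list the inputs before the outputs. Apply Theorem~\ref{thm:matrix} to growing sections and pass to an entrywise convergent subsequence. Norm and rank bounds persist in the limit. We obtain a block lower triangular $\wh T$ with $\norm{T-\wh T}\le K_0\gamma$, whose corners $\wh T^{[k]}$ are bounded and have rank at most $r$.

\emph{Step 3: realization.} Let $\mathcal X_k$ be the range of $\wh T^{[k]}$. Let $A_k:\mathcal X_k\to\mathcal X_{k+1}$ delete the first block of a vector, let $\wh C_k$ read that block, and let $\wh B_k$ be the last block column of $\wh T^{[k]}$. Then
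\[
\wh T_{ij}=\wh C_iA_{i-1}\cdots A_j\wh B_j\qquad\text{for }j\le i.
\]
We identify $\mathcal X_k$ with a subspace of $\C^r$ and extend the maps by zero.

Changing one $A_k$ by $\Delta$ changes $\wh T$ by $\mathcal O_{k+1}\Delta\mathcal R_k$, where $\mathcal R_k$ maps the inputs up to $k$ to the state, and $\mathcal O_{k+1}$ maps the state to the outputs from $k+1$ on. These maps are bounded, and they remain bounded after finitely many such changes. We can thus make the $A_k$ invertible one after another, changing $\wh T$ by at most $2^{-l}\varepsilon$ in the $l$-th step. Each entry involves finitely many $A_k$, so the formula for $\wh T_{ij}$ holds in the limit.
Changes of basis in $\C^r$ now give $A_k=I$ for all $k$. Hence $\wh T_{ij}=\wh C_i\wh B_j$ for $j\le i$, and $E=T-\wh T$ has norm at most $K_0\gamma+\varepsilon$.

\emph{Step 4: the error.} On the $k$-th cell put $\wh B=\wh B_k/\sqrt{h_k}$ and $\wh C=\wh C_k/\sqrt{h_k}$, and let $\wh G=D+L(\wh C,\wh B)$. The operator with kernel $E_{ij}/\sqrt{h_ih_j}$ on the product of the $i$-th and $j$-th cells has norm $\norm E$. It differs from $L(C',B')-L(\wh C,\wh B)$ only on the triangles $s>t$ of the diagonal cells. That difference is block diagonal, and its $k$-th block is the tensor product of $E_{kk}$ with a scalar operator of Hilbert--Schmidt norm $2^{-1/2}$. Consequently
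\[
\norm{G-\wh G}\le2\varepsilon+(1+2^{-1/2})(K_0\gamma+\varepsilon)\le4000\gamma
\]
for small $\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:apriori}
The bound \eqref{eq:introApriori} holds for every $G\in\cG$ and $r\in\N_0$.
\end{corollary}

\begin{proof}
Let $\theta$ be the supremum in \eqref{eq:introApriori} and let $\gamma>\theta$. For each $t$ there is $l\le r$ with
\[
\srank_\gamma H_t(G)\le l+(r+1-l)\theta/\gamma\le r+\theta/\gamma.
\]
We apply Theorem~\ref{thm:continuous} and let $\gamma$ decrease to $\theta$.
\end{proof}

\section{A convex problem for the optimal error}\label{sec:convex}

We leave the dominant singular directions of the given system free, and bound the nuclear norm in the remaining directions.

\begin{definition}\label{def:convex}
Let $G\in\cG$ and $r\ge1$. For each $t\in\T$, fix an orthogonal projection $\Pi_t$ onto the span of $r$ leading right singular vectors of $H_t(G)$. We define $c_r(G)$ as the infimum of $c$ over all pairs $(X,c)\in\cG\times\R$ such that
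\begin{equation}\label{eq:convex}
\norm{G-X}\le c,\qquad\norm{H_t(X)(I-\Pi_t)}_1\le2rc\quad\text{for all }t\in\T.
\end{equation}
\end{definition}

The projections depend only on $G$, so the constraints \eqref{eq:convex} are convex in $(X,c)$. The following is our main result. It holds for every choice of the $\Pi_t$.

\begin{theorem}\label{thm:main}
For every $G\in\cG$ and all integers $r\ge1$ and $d\ge0$,
\[
c_r(G)\le e_r(G)\qquad\text{and}\qquad e_{r+d}(G)\le\Big(1+\frac{2Kr}{d+1}\Big)c_r(G).
\]
In particular, $e_{2r}(G)/8001\le c_r(G)\le e_r(G)$.
\end{theorem}

\begin{proof}
Let $X\in\cG_r$ and $c=\norm{G-X}$. Since $\rank H_t(X)\le r$, we have
\[
\norm{H_t(G)(I-\Pi_t)}=\sigma_{r+1}(H_t(G))\le c.
\]
Thus $H_t(X)(I-\Pi_t)$ has norm at most $2c$ and rank at most $r$. The pair $(X,c)$ satisfies \eqref{eq:convex}, which proves the first inequality.

Conversely, let $(X,c)$ satisfy \eqref{eq:convex}. As $H_t(X)\Pi_t$ has rank at most $r$, we have $\sum_{i>r}\sigma_i(H_t(X))\le2rc$ for all $t$. Corollary~\ref{cor:apriori}, with order $r+d$ and $l=r$, gives $e_{r+d}(X)\le2Krc/(d+1)$. It remains to add $\norm{G-X}\le c$.
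\end{proof}

In continuous time, the convex problem is infinite-dimensional. In discrete time on a finite horizon it is finite-dimensional, and the number of states can be prescribed separately at each time. Here a system is a block lower triangular matrix $T$, and its minimal state dimension after step $k$ is the rank of $H_k(T)=(T_{ij})_{i>k,\,j\le k}$ \cite{DewV98}.

\begin{theorem}\label{thm:sdp}
Let $T$ be a finite block lower triangular matrix and let $r_k\in\N_0$. Let $\Pi_k$ be the orthogonal projection onto the span of $r_k$ leading right singular vectors of $H_k(T)$, or the identity if there are fewer columns. Let $c_*$ be the value of the semidefinite program
\[
\min\big\{c:\ \norm{T-X}\le c,\ \ \norm{H_k(X)(I-\Pi_k)}_1\le2r_kc\ \text{ for all }k\big\}
\]
over block lower triangular $X$. Then the following statements hold:
\begin{enumerate}
\item Every block lower triangular $X$ with $\rank H_k(X)\le r_k$ for all $k$ satisfies $\norm{T-X}\ge c_*$.
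\item For every $\varepsilon>0$ there is a block lower triangular $\wh T$ with
\[
\rank H_k(\wh T)\le(1+\varepsilon)r_k\quad\text{for all }k,\qquad\norm{T-\wh T}\le(1+2K_0/\varepsilon)\,c_*.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement follows as in Theorem~\ref{thm:main}. For the second, let $X$ be a minimizer, which exists by compactness. If $c_*=0$, take $\wh T=X$. Otherwise let $\gamma=2c_*/\varepsilon$, so that
\[
\srank_\gamma H_k(X)\le r_k+2r_kc_*/\gamma=(1+\varepsilon)r_k.
\]
The strictly block lower triangular part of $X$ is a causal matrix if, within each step, we list the outputs before the inputs. We round it by Theorem~\ref{thm:matrix} and keep the diagonal blocks of $X$.
\end{proof}

\begin{remark}
A decomposition as in Lemma~\ref{lem:atoms} is a feasible point of a second semidefinite program, and Lemma~\ref{lem:nested} takes at most $N^2$ rounds. Apart from the limits in the proof of Lemma~\ref{lem:split}, the rest of the construction consists of polynomially many eigenvalue decompositions and linear solves. We make no claim about bit complexity or numerical stability.
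\end{remark}

We finish this section by showing that the singular values cannot replace $c_r$, and that the dependence on $r$ and $d$ has the right order.

\begin{example}\label{ex:sharp}
On $\T=\R$, let $G$ have the transfer function $\sum_{i=1}^n4^i/(s+4^i)$, so that $\norm G=n$. In the symmetric diagonal realization, both Gramians have the entries $2^{i+j}/(4^i+4^j)$. The trace and the row sums give
\[
\norm{H_t(G)}_1=n/2,\qquad\norm{H_t(G)}\le5/2.
\]
Let $X\in\cG$ and $\norm{G-X}\le e$. The feedthrough of $X$ has norm at most $e$ by Lemma~\ref{lem:normal}. Theorem~\ref{thm:continuous} with $r=0$ bounds the rest of $X$, and we obtain
\begin{equation}\label{eq:lower}
n\le2e+K\sup_t\norm{H_t(X)}_1.
\end{equation}
For $X\in\cG_r$, the supremum is at most $r(e+5/2)$. Together with Corollary~\ref{cor:apriori}, this gives
\[
\frac n{Kr+2}-\frac52\le e_r(G)\le\frac{Kn}{2(r+1)}.
\]
Hence the rate $1/r$ in \eqref{eq:introApriori} is optimal. The system $\diag\big(2\sigma_i/(s+1)\big)$, where $\sigma_i=\sigma_i(H_t(G))$, has the same Hankel singular values as $G$ and norm at most $5$. Letting $n/r\to\infty$, we see that these values cannot determine the error up to constant factors in error and order.

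Now take $n=4r$ and $G_\lambda=\diag\big(\frac\lambda{s+1}I_r,\,G\big)$ with $\lambda$ large. The choice $X=G_\lambda$ in \eqref{eq:convex} gives $c_r(G_\lambda)\le1$. Let $Y\in\cG_{r+d}$ have error $e\le n$, and partition it like $G_\lambda$. The block $H_t(Y_{11})$ has $r$ singular values of size at least $\lambda/2-n$, and the off-diagonal blocks have norm at most $n$.
Taking the Schur complement with respect to these $r$ singular directions shows that $H_t(Y_{22})$ has rank at most $d$, up to a term of nuclear norm at most $rn^2/(\lambda/2-n)$. Applying \eqref{eq:lower} to $Y_{22}$ gives
\[
\liminf_{\lambda\to\infty}e_{r+d}(G_\lambda)\ge\frac{4r}{Kd+2}-\frac52.
\]
Thus the factor in Theorem~\ref{thm:main} is optimal for this convex problem, up to an absolute constant.
\end{example}

\section{Passive reduced models}\label{sec:passive}

By Lemma~\ref{lem:scattering}, the preceding results apply to the scattering operator of every passive system, with no assumption of stability, controllability or constant rank.

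\begin{theorem}\label{thm:passive}
Let $S$ be the scattering operator of a passive system \eqref{eq:sys}, and let $r\ge1$ and $d\ge0$. No passive system with $r$ states has a scattering operator closer to $S$ than $c_r(S)$. For every
\[
\delta>2\Big(1+\frac{2Kr}{d+1}\Big)c_r(S),
\]
there is a passive system with $r+d$ states whose scattering operator $\wh S$ satisfies $\norm{S-\wh S}\le\delta$.
\end{theorem}

\begin{proof}
The lower bound is contained in Theorem~\ref{thm:main}. With $\eta=\delta/2$, that theorem also gives $X\in\cG_{r+d}$ with $\norm{S-X}<\eta$. The operator $\wh S=X/(1+\eta)$ has norm less than one, and
\[
\norm{S-\wh S}\le\frac{\eta\norm S+\norm{S-X}}{1+\eta}\le2\eta.
\]
By Lemma~\ref{lem:scattering}, it belongs to a passive system with $r+d$ states.
\end{proof}

We also obtain a quantitative counterpart of the null space decomposition of \cite{MorH24}. It bounds the error in terms of the directions in which one storage function is small relative to another. The storage functions may have jumps or singular parts, and the first may change rank.

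\begin{corollary}
Let $Q_1,Q_2$ define quadratic storage functions of a passive system \eqref{eq:sys} with scattering operator $S$, and suppose that $Q_2(t)>0$ for all $t$. Let $\pi_1(t)\ge\dots\ge\pi_n(t)$ be the square roots of the eigenvalues of $Q_2(t)^{-1}Q_1(t)$. If $r\in\N_0$ and
\[
\delta>2K\,\sup_t\ \min_{0\le l\le r}\ \frac1{r+1-l}\sum_{i>l}\pi_i(t),
\]
then some passive system with $r$ states has a scattering operator within distance $\delta$ of $S$.
\end{corollary}

\begin{proof}
For $u_s$ compactly supported before $t$, the two dissipation inequalities give
\[
Q_2(t)[x(t)]\le\norm{u_s}^2,\qquad\norm{H_t(S)u_s}^2\le Q_1(t)[x(t)].
\]
So $H_t(S)$ is $Q_1(t)^{1/2}Q_2(t)^{-1/2}$ multiplied on both sides by contractions, and $\sigma_i(H_t(S))\le\pi_i(t)$. We apply Corollary~\ref{cor:apriori} and rescale as in Theorem~\ref{thm:passive}.
\end{proof}

\section{Conclusion}

For every LTV system with finite gain, and for every passive LTV system in scattering form, one convex problem determines the optimal reduction error up to absolute constant factors in error and order. This rests on a rounding theorem that turns the soft ranks of all Hankel operators into ranks at once, uniformly in the horizon and the dimensions.

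Two limitations remain. The constants have not been optimized and are too large to serve as practical error estimates. Moreover, the construction does not preserve time invariance or periodicity, so it does not solve the corresponding problems within those classes.

\begin{thebibliography}{99}
\bibitem{AmsCKHMMP25} N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco, and D. Persson. Quasi-optimal hierarchically semi-separable matrix approximation. arXiv:2505.16937, 2025.
\bibitem{BatSS12} J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41 (2012).
\bibitem{CheGHMM24} K. Cherifi, H. Gernandt, D. Hinsen, V. Mehrmann, and R. Morandin. Relationship between dissipativity concepts for linear time-varying port-Hamiltonian systems. arXiv:2412.16396, 2024.
\bibitem{Cuc71} I. Cuculescu. Martingales on von Neumann algebras. \emph{J. Multivariate Anal.} 1 (1971).
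\bibitem{DewV98} P. Dewilde and A.-J. van der Veen. \emph{Time-Varying Systems and Computations}. Kluwer, 1998.
\bibitem{Enn84} D. F. Enns. Model reduction with balanced realizations: an error bound and a frequency weighted generalization. \emph{Proc. IEEE Conf. Decision and Control}, 1984.
\bibitem{FazHB01} M. Fazel, H. Hindi, and S. P. Boyd. A rank minimization heuristic with application to minimum order system approximation. \emph{Proc. American Control Conf.}, 2001.
\bibitem{Glo84} K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. \emph{Internat. J. Control} 39 (1984).
\bibitem{Har26} \emph{Hardy's inequalities with matrix weights}. Preprint, arXiv:2612.22148, 2026.
\bibitem{LalB03} S. Lall and C. Beck. Error-bounds for balanced model-reduction of linear time-varying systems. \emph{IEEE Trans. Automat. Control} 48 (2003).
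\bibitem{Meg06} A. Megretski. H-infinity model reduction with guaranteed suboptimality bound. \emph{Proc. American Control Conf.}, 2006.
\bibitem{MorH24} R. Morandin and D. Hinsen. Dissipative energy functionals of passive linear time-varying systems. arXiv:2412.16347, 2024.
\bibitem{Pek87} A. A. Pekarskii. Tchebycheff rational approximation in the disk, on the circle, and on a closed interval. \emph{Mat. Sb.} 133(175) (1987).
\bibitem{Pel03} V. V. Peller. \emph{Hankel Operators and Their Applications}. Springer, 2003.
\bibitem{SanR04} H. Sandberg and A. Rantzer. Balanced truncation of linear time-varying systems. \emph{IEEE Trans. Automat. Control} 49 (2004).
\bibitem{ShoSV83} S. Shokoohi, L. M. Silverman, and P. M. Van Dooren. Linear time-variable systems: balancing and model reduction. \emph{IEEE Trans. Automat. Control} 28 (1983).
\bibitem{Wil72} J. C. Willems. Dissipative dynamical systems, Parts I and II. \emph{Arch. Rational Mech. Anal.} 45 (1972).
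\end{thebibliography}

\appendix
\section{Appendix}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
We construct $M=T_++F$. The matrices obtained below lie in a bounded set, and the claimed inequalities persist under limits. Increasing $\gamma$ slightly does not change the $r_k$. We may therefore assume, after scaling, that $\gamma=1$ is not a singular value of any $H_k(T)$.

\emph{Gramians.} Let $b_j$, $j\in\cU$, be the standard basis of $\C^\cU$, and let $c_i$, $i\in\cY$, be the rows of $T$. For $\varepsilon>0$ put
\[
P_k=\varepsilon I+\sum_{j\le k}b_jb_j^\h,\qquad Q_k=\varepsilon I+\sum_{i>k}c_i^\h c_i.
\]
Let $\tau_{k,l}^2$ be the eigenvalues of $P_kQ_k$, with $\tau_{k,l}>0$. As $\varepsilon\to0$, the $\tau_{k,l}$ tend to the singular values of $H_k(T)$, padded with zeros. It suffices to prove the lemma with the $\tau_{k,l}$ in their place. We take $\varepsilon$ so small that none of them equals $1$ and exactly $r_k$ exceed $1$.

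The matrix $\Xi_k=P_k-Q_k^{-1}$ is then invertible and has $r_k$ positive eigenvalues. Put $R_k=\Xi_k^{-1}$ and $S_k=Q_k+R_k$. In balanced coordinates, where $P_k=Q_k=\diag(\tau_{k,l})$, we have
\begin{equation}\label{eq:balanced}
R_k=\diag\Big(\frac{\tau_{k,l}}{\tau_{k,l}^2-1}\Big),\qquad S_k=\diag\Big(\frac{\tau_{k,l}^3}{\tau_{k,l}^2-1}\Big).
\end{equation}
Since $r_0=r_N=0$, both $R_0$ and $S_0$ are negative definite.

For $k\in\cU$ we have $\Xi_k=\Xi_{k-1}+b_kb_k^\h$. For $k\in\cY$ let
\[
\mu_k=(1-c_kQ_{k-1}^{-1}c_k^\h)^{1/2}>0,\qquad g_k=Q_{k-1}^{-1}c_k^\h/\mu_k.
\]
The Sherman--Morrison formula gives $\Xi_{k-1}=\Xi_k+g_kg_k^\h$. From $Q_kg_k=\mu_kc_k^\h$ and $Q_k[g_k]=1-\mu_k^2$ we obtain, for all vectors $z$ and scalars $v$,
\begin{equation}\label{eq:Qid}
Q_k[z+g_kv]+\abs{c_kz-\mu_kv}^2=Q_{k-1}[z]+\abs v^2.
\end{equation}
Moreover, if $\Xi$ and $\Xi'=\Xi+gg^\h$ are invertible Hermitian matrices, then
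\begin{equation}\label{eq:Rid}
\Xi^{-1}[x]+\abs v^2-(\Xi')^{-1}[x+gv]=\frac{\det\Xi}{\det\Xi'}\,\abs{v-g^\h\Xi^{-1}x}^2.
\end{equation}
The quotient is positive if $\Xi$ and $\Xi'$ have the same inertia. Otherwise it is negative, and $\Xi'$ has exactly one more positive eigenvalue.

\emph{Definition of $M$.} Given $u\in\C^\cU$, consider the recursion
\[
x_k=x_{k-1}+b_ku_k\quad(k\in\cU),\qquad x_k=x_{k-1}-g_kv_k\quad(k\in\cY),
\]
with unknowns $x_0$ and $(v_k)_{k\in\cY}$. We impose $x_N=0$ and
\[
u_k=b_k^\h R_{k-1}x_{k-1}\ \text{ if }k\in\cU,\ r_k>r_{k-1},\qquad v_k=g_k^\h R_kx_k\ \text{ if }k\in\cY,\ r_k=r_{k-1}.
\]
The sequence $r_k$ rises as often as it falls, so this linear system is square. By \eqref{eq:Rid}, every solution satisfies
\begin{equation}\label{eq:Rineq}
R_k[x_k]\le R_{k-1}[x_{k-1}]+\abs{u_k}^2\quad(k\in\cU),\qquad R_k[x_k]+\abs{v_k}^2\le R_{k-1}[x_{k-1}]\quad(k\in\cY).
\end{equation}
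Summing gives $\norm v^2\le R_0[x_0]+\norm u^2$. For $u=0$ this forces $x_0=0$ and $v=0$, so the system has a unique solution for every $u$. We define $(Mu)_k=c_kx_{k-1}+\mu_kv_k$ for $k\in\cY$.

\emph{The error.} Let $z_k=\sum_{j\le k}b_ju_j-x_k$. This vector does not change at input times. At output times, $z_k=z_{k-1}+g_kv_k$ and $((T-M)u)_k=c_kz_{k-1}-\mu_kv_k$. Summing \eqref{eq:Qid} gives
\[
\norm{(T-M)u}^2\le Q_0[x_0]+\norm v^2\le S_0[x_0]+\norm u^2\le\norm u^2.
\]

\emph{The corners.} By \eqref{eq:Qid} with $z=-x_{k-1}$ and by \eqref{eq:Rineq}, the quantity $S_k[x_k]$ decreases by at least $\abs{(Mu)_k}^2$ at an output time. It does not increase at an input time with $u_k=0$.

If $u$ vanishes after $k$, it follows that $\norm{H_k(M)u}^2\le S_k[x_k]$. Since $S_k$ has $r_k$ positive eigenvalues, $\rank H_k(M)\le r_k$.

If $u$ vanishes up to and including $k$, then $\norm{H^k(M)u}^2\le-S_k[x_k]$, and \eqref{eq:Rineq} gives $0\le R_k[x_k]+\norm u^2$. For $0<s\le1$ we therefore have
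\[
\norm{H^k(M)u}^2-s^2\norm u^2\le(s^2R_k-S_k)[x_k].
\]
By \eqref{eq:balanced}, the form on the right has one positive eigenvalue for each $l$ with $s<\tau_{k,l}<1$, and no others. The number of singular values of $H^k(M)$ above $s$ is thus at most the number of these $l$. This gives the remaining estimate, with $T_+$ and $F$ the causal and anticausal parts of $M$.
\end{proof}

\end{document}
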